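# Secrecy Capacity Bounds and Secure Degrees of Freedom for the Gaussian Relay Eavesdropper Channel with Imperfect State Information at the Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the Gaussian relay-eavesdropper channel with state information (REC-SI) when the transmitter knows the state non-causally but the relay sees it through an arbitrary memoryless observation channel. We assume equal power constraints, nonzero real gains, and non-parallel gain vectors at the receiver and the eavesdropper. We derive single-letter lower and upper bounds on the weak secrecy capacity. Their gap is at most $\frac12\log(1+\mathrm{mmse})$ plus a constant that depends only on the gains, where $\mathrm{mmse}$ is the relay's mean-square error in estimating the state. For every fixed state power and observation channel, the secure degrees of freedom equal $1/(2-\eta)$, where $\eta$ is the slope at infinity of the information bottleneck curve of the state and its observation. Thus Gaussian observation noise of any fixed positive variance reduces them from $1$ to $1/2$, while a relay that sees each sample exactly with probability $p$, and otherwise misses it, gives $1/(2-p)$. For any combination of Gaussian noise and erasures, we give the secrecy capacity in closed form up to a gain-dependent constant.

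## I. Introduction

Information theoretic secrecy began with Shannon [1], whose legitimate parties share a key. Wyner [2] and Csiszár and Körner [3] showed that channel noise can replace the key.

A channel state known to the transmitter is a further source of secrecy. Achievable rates for the wiretap channel with non-causal state appear in [4], [5], and the degraded Gaussian case is solved to within half a bit in [6]. When the receiver also knows the state, a key can be extracted from it [7].

Cooperation is another source. The relay-eavesdropper channel was studied in [8]. Xie and Ulukus [9] proved that an independent helper gives $1/2$ secure degree of freedom (s.d.o.f.) for almost all gains. Li and Chen [10] showed that randomness shared exactly by the transmitter and the helper raises this to $1$, and found how much of it is needed. Lee, Zhao and Khisti [11] found the s.d.o.f. when two relays are fed by private links of limited rate.

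Zarmehi [12] combined the two sources in the REC-SI, where the transmitter and the relay know the same state. His decode-and-forward rate attains one full s.d.o.f. even for a weak state (Remark 1). It does so by having both nodes amplify the state until it jams the eavesdropper. This uses their agreement on digits of the state that lie far below the noise level.

In this paper, we ask how well the relay must know the state. The relay observes it through an arbitrary memoryless channel whose output the transmitter does not see. The two nodes then have correlated observations, but in general no common randomness. For equal powers and non-degenerate gains (condition (2) below), we obtain the following.

- Single-letter bounds determine the secrecy capacity to within a constant whenever the relay's mean-square error is bounded (Theorems 1 and 2, Corollary 1).
- The s.d.o.f. equal $1/(2-\eta)$ for every fixed state power and observation channel (Theorem 3). The values $1/2$ and $1$ of [9], [10] are the endpoints, and every value between them occurs.
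- For noisy and erased observations, a closed form holds to within a constant that is uniform in the transmit power, the state power and the quality of the observation (Theorem 4).

Relay channels with an uninformed relay have been studied without secrecy [13]. To our knowledge, no converse was available for the present problem.

Our scheme combines known ideas: artificial noise in the receiver's null space [14], [11], a relay that jams while it listens [15], and one-way generation of common randomness [16], [17]. Our converse follows the pattern of [9], [11], where private jamming is charged against the receiver's rate. The new step is to extract from any code a single auxiliary variable that measures both the benefit of the relay's observation and the price of its errors, although the relay hears the transmitter and may act arbitrarily.

Section II describes the model, and Section III states the general results. Section IV treats noise and erasures, Section V gives examples, and Section VI concludes. The theorems are proved in the appendices.

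## II. Notations and System Model

### A. Notations

We write $X^n=(X(1),\dots,X(n))$, $[a:b]=\{a,\dots,b\}$ and $[x]^+=\max\{0,x\}$. Logarithms are binary, $h(\cdot)$ is differential entropy, and $C_1(x)=\frac12\log(1+x)$. The following lemma is used throughout.

**Lemma 1.** *Let $\xi$ be a real random variable with finite second moment.*

*(a) $H(\lfloor\xi\rfloor)\le C_1(\mathbb E\xi^2)+3$. If $\xi$ has a density bounded by $a$, then $H(\lfloor\xi\rfloor)\ge-\log a$.*

*(b) Let $K$ be integer valued. Suppose that $G$ determines $K+\xi$, or that $K\in[0:k-1]$ and $G$ determines $(K+\xi)\bmod k$. Then $H(K|G)\le C_1(\mathbb E\xi^2)+3$.*

*Proof.* Add to $\lfloor\xi\rfloor$ an independent uniform variable on $[0,1)$. The sum has differential entropy $H(\lfloor\xi\rfloor)$ and second moment at most $2\mathbb E\xi^2+2$, which gives the upper bound. The lower bound holds because no value of $\lfloor\xi\rfloor$ has probability above $a$. In (b), $K$ is a function of $G$ and $\lfloor\xi\rfloor$. ∎

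### B. System Model

The channel is the Gaussian REC-SI of [12]. In each slot, the relay, the receiver and the eavesdropper observe, respectively,

$$
\begin{aligned}
Y_2&=h_{sr}(X_1+S)+N_1,\\
Y&=h_{sd}(X_1+S)+h_{rd}(X_2+S)+N_2,\\
Z&=h_{se}(X_1+S)+h_{re}(X_2+S)+N_3.
\end{aligned}\tag{1}
$$

The noises are independent i.i.d. $\mathcal N(0,1)$ sequences. The pairs $(S(i),T(i))$ are i.i.d. and independent of the noises, with $S\sim\mathcal N(0,Q)$ and $Q>0$. The relay's observation $T$ takes values in a standard Borel space. Its conditional law given $S$ is the *observation channel*. The model of [12] is the case $T=S$.

Throughout, the gains are real and

$$
h_{sr}h_{sd}h_{rd}h_{se}h_{re}\ne0,\qquad \kappa\triangleq h_{re}-\rho h_{se}\neq0,\quad\text{where }\rho\triangleq h_{rd}/h_{sd}. \tag{2}
$$

**Definition 1.** A $(2^{nR},n)$ code for a uniform message $M$ consists of:

1. a stochastic encoder $(M,S^n)\mapsto X_1^n$ at the transmitter;
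2. relay functions $(Y_2^{i-1},T^n,\omega)\mapsto X_2(i)$, where $\omega$ is the relay's private randomness;
3. a decoder $Y^n\mapsto\hat M$.

The inputs must satisfy $\frac1n\sum_i\mathbb EX_k(i)^2\le P$ for $k=1,2$.

**Definition 2.** A secrecy rate $R$ is achievable if there are $(2^{nR},n)$ codes with $\Pr\{\hat M\ne M\}\to0$ and $\frac1nI(M;Z^n)\to0$. The secrecy capacity $C_s$ is the supremum of these rates.

We put

$$
L_P=C_1(P),\qquad L_Q=C_1(Q),\qquad L_r=C_1(h_{sr}^2),\qquad W=\lfloor S\rfloor .
$$

Thus $W$ is the part of the state above the noise level. By Lemma 1(a),

$$
L_Q-\tfrac12\le H(W)\le L_Q+3. \tag{3}
$$

The symbol $O(1)$ denotes a quantity whose absolute value is bounded in terms of $h_{sd},h_{rd},h_{se},h_{re}$ and $\min\{|h_{sr}|,1\}$ only. The bound does not depend on $P$, $Q$, the observation channel or the code. We write $O(n)$ for $n\cdot O(1)$. We say that $G$ *locates* $K$ if Lemma 1(b) applies with $\mathbb E\xi^2=O(1)$, so that $H(K|G)=O(1)$.

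## III. Secrecy Capacity Bounds for the REC-SI with Imperfect State

**Definition 3.** Let $\mathcal U$ be the set of finite-valued random variables $U$ for which $U-S-T$ is a Markov chain. Define

$$
\underline R=\sup_{U\in\mathcal U}\min\Big\{L_P,\ L_P+L_r-I(U;S|T),\ \tfrac12\big[L_P+L_Q+L_r+I(U;T)-I(U;W)\big]\Big\},\tag{4}
$$

$$
\overline R=\sup_{U\in\mathcal U}\min\Big\{L_P,\ L_P+L_r-I(U;S|T,W),\ \tfrac12\big[L_P+L_Q+L_r+I(U;T|W)\big]\Big\}.\tag{5}
$$

**Theorem 1.** *Under (2), for all $P$, $Q$ and every observation channel, $C_s\ge\underline R-O(1)$.*

*Proof.* The scheme uses two kinds of slots. In a *data slot*, the relay sends a jamming signal that the transmitter knows and cancels at the receiver. In a *set-up slot*, the relay jams privately while the transmitter sends it the information needed to reconstruct the next shared jamming signal. See Appendix A. ∎

**Theorem 2.** *Under (2), for all $P$, $Q$ and every observation channel, $C_s\le\overline R+O(1)$.*

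*Proof.* See Appendix B. ∎

**Corollary 1.** *Assume (2), and let $\mathrm{mmse}=\mathbb E(S-\mathbb E[S|T])^2$. Then*

$$
\underline R-O(1)\le C_s\le\underline R+C_1(\mathrm{mmse})+O(1).
$$

*Moreover, $R^*-O(1)\le C_s\le R^*+L_Q+O(1)$, where*

$$
R^*=\sup_{U\in\mathcal U}\min\Big\{L_P,\ L_P+L_r-I(U;S|T),\ \tfrac12\big[L_P+L_r+I(U;T)\big]\Big\}.\tag{6}
$$

*Proof.* For each $U$, the second terms of (4) and (5) differ by $I(U;W|T)$, and the third terms by half of it. Lemma 1(b) with $\xi=\mathbb E[S|T]-W$ gives $I(U;W|T)\le H(W|T)\le C_1(\mathrm{mmse})+O(1)$. The second claim follows from (3), because $I(U;W)$ and $I(U;W|T)$ both lie in $[0,H(W)]$. ∎

In (6), $U$ describes the part of the state used for jamming. Each bit of it that the relay knows adds half a bit to the third term. Each bit that the relay does not know subtracts a whole bit from the second. At high power, one number settles this trade-off.

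**Definition 4.** The information bottleneck curve (cf. [18]) and its slope at infinity are

$$
\Phi(r)=\sup\{I(U;T):U\in\mathcal U,\ I(U;S)\le r\},\qquad \eta=\lim_{r\to\infty}\frac{\Phi(r)}{r}.
$$

Time sharing shows that $\Phi$ is concave, and $0\le\Phi(r)\le r$. Hence $\Phi(r)/r$ is nonincreasing, and $\eta\in[0,1]$ exists.

**Theorem 3.** *Fix gains satisfying (2), a state power $Q>0$ and an observation channel. Then the s.d.o.f. are*

$$
\lim_{P\to\infty}\frac{C_s}{\frac12\log P}=\frac1{2-\eta}.
$$

*Proof.* See Appendix C. ∎

*Remark 1.* If $T=S$, then $\eta=1$, and the rate of [12, Theorem 2] already attains one s.d.o.f. In the notation of [12], take $c=0$ and $(\alpha_1,\alpha_2)=(1,1)+\sqrt{P/Q}\,(h_{rd},-h_{sd})$. Then $I(U_1,U_2;S)$ and $I(U_1,U_2;Z)$ stay bounded as $P\to\infty$, while the two remaining terms grow as $\frac12\log P$.

*Remark 2.* If $I(S;T)<\infty$, then $\eta=0$. This covers every finite quantizer and Gaussian observation noise of any positive variance. The s.d.o.f. are then $1/2$, as for the independent helper of [9], although our relay both hears the transmitter and observes the state.

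*Remark 3.* Suppose each sample is seen exactly with probability $p$ and is otherwise erased, independently of the state. Then $I(U;T)=pI(U;S)$, so $\eta=p$. The same holds if the remaining samples are not erased but perturbed by independent $\mathcal N(0,D)$ noise, $D>0$, without being flagged. Indeed, revealing the flag shows that

$$
pI(U;S)-1\le I(U;T)\le pI(U;S)+C_1(Q/D).
$$

*Remark 4.* The slope of $\Phi$ at the origin is the strong data processing constant, which governs the secret key obtainable per bit of communication [19]. Theorem 3 involves the other end of the same curve, because the nodes have only one state sample per channel use.

## IV. Noisy and Erased State Information

### A. Observation Model

Let $T_0=S+\sqrt D\,N_0$, where $D\ge0$ and $N_0\sim\mathcal N(0,1)$ is independent of $S$. Independently of $(S,N_0)$, the relay observes $T=T_0$ with probability $p\in[0,1]$ and an erasure otherwise. Define

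$$
L_D=C_1\big(\min\{Q,1\}/D\big),
$$

with $L_D=\infty$ if $D=0$, and with $0\cdot\infty=0$. Here $\mathrm{mmse}\ge(1-p)Q$, so Corollary 1 does not give a gap that is uniform in $Q$. The two bounds nevertheless agree to within a constant.

### B. Secrecy Capacity to Within a Constant

**Theorem 4.** *Under (2), for this observation channel,*

$$
C_s=L_P-\max\left\{0,\ \frac{(1-p)(L_P-L_Q)-L_r}{2-p},\ \frac{L_P-L_Q-L_r-pL_D}{2}\right\}+O(1),\tag{7}
$$

*uniformly in $P$, $Q$, $D$ and $p$.*

*Proof.* See Appendix D. ∎

*Remark 5.* If $D\ge1$, then (7) is within $O(1)$ of its value at $p=0$. Thus a measurement that is no better than the channel noise is worth a bounded number of bits to the relay, however strong the state is. Any unbounded gain in (7) from informing the relay comes from digits below the noise level.

## V. Numerical Examples

Fix $p$ and the four gains to the receiver and the eavesdropper. Let $Q=P^\beta$, $D=P^{-\delta}$ and $h_{sr}^2=P^\nu$ with $\beta,\delta,\nu\ge0$, where $\delta=\infty$ means $D=0$. Since (7) is uniform, $C_s/L_P$ tends to

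$$
d=1-\max\left\{0,\ \frac{(1-p)(1-\beta)-\nu}{2-p},\ \frac{1-\beta-\nu-p\delta}{2}\right\}.
$$

| Scenario | $p$ | $\delta$ | $\beta$ | $\nu$ | $d$ |
|---|---|---|---|---|---|
| 1. Exact copy | 1 | ∞ | 0 | 0 | 1 |
| 2. Noisy copy | 1 | 1/2 | 0 | 0 | 3/4 |
| 3. Finer copy, half erased | 1/2 | 1 | 0 | 0 | 2/3 |
| 4. Exact copy, half erased | 1/2 | ∞ | 0 | 0 | 2/3 |
| 5. As 4, strong state | 1/2 | ∞ | 1/2 | 0 | 5/6 |
| 6. As 4, strong relay link | 1/2 | ∞ | 0 | 1/2 | 1 |

Scenarios 2 and 3 have the same $I(S;T)$ to first order but different $d$. Scenario 4 has $I(S;T)=\infty$ and is still worse than scenario 2. Hence mutual information does not measure the value of the relay's observation. Scenarios 5 and 6 show that a stronger state or a stronger transmitter-relay link compensates for erasures.

## VI. Conclusion

We bounded the secrecy capacity of the Gaussian REC-SI with an imperfectly informed relay. For non-degenerate gains, the bounds give the s.d.o.f. $1/(2-\eta)$ for every fixed state power and observation channel. They give the capacity to within a constant when the relay's estimation error is bounded, and for all combinations of Gaussian noise and erasures.

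Two cases remain open. We do not have a uniform gap for general observation channels with unbounded estimation error. Our constants also grow as (2) approaches failure, so a vanishing transmitter-relay link is not covered.

## Appendix A: Proof of Theorem 1

Besides the channel coding theorem, we use three known results.

- **Wiretap coding** [3], [20]. On a memoryless wiretap channel with finite input $V$ and arbitrary outputs $Y,Z$, every rate below $I(V;Y)-I(V;Z)$ is achievable.
- **Slepian–Wolf coding** [21]. An i.i.d. finite-valued source can be recovered, with vanishing error probability, from side information and a bin index of any rate above its conditional entropy. General side information is handled by quantizing it finely.
- **Strong functional representation** [22]. If $U$ is finite valued, the joint law of $(X,U)$ can be realized as $U=f(X,\Omega)$, with $\Omega$ independent of $X$ and $H(U|\Omega)\le I(U;X)+\log(I(U;X)+1)+4$.

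**Lemma 2.** *For $U\in\mathcal U$ there are an integer $k$ and a finite-valued function $E$ of $S^k$ such that*

$$
H(E|T^k)\le k\big(I(U;S|T)+1\big),\qquad H(E|W^k)\ge k\big(I(U;S|W)-1\big).
$$

*Proof.* Represent $l$ i.i.d. copies as $U^l=f(S^l,\Omega)$, with $\Omega$ independent of $(S^l,T^l)$. Since $I(U^l;T^l|\Omega)\ge lI(U;T)$, for large $l$ we have

$$
H(U^l|\Omega,T^l)\le l\big(I(U;S|T)+\tfrac12\big).
$$

Also,

$$
H(U^l|\Omega,W^l)=I(U^l,\Omega;S^l|W^l)\ge lI(U;S|W).
$$

Both entropies are means of bounded functions of $\Omega$. By the law of large numbers, there is a finite list of values of $\Omega$ whose two empirical means are within $l/2$ of them. Apply $f$ with these values to disjoint groups of $l$ samples, and let $E$ collect the outputs. ∎

Let $\gamma\in(0,1]$ be a constant depending only on $\rho$, chosen below, and put

$$
\Delta=\big\lceil\sqrt{1+Q}\,\big\rceil,\qquad q=\big\lfloor\gamma\sqrt P/\Delta\big\rfloor,\qquad m=\lceil|h_{sr}|\rceil .
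$$

### Case 1: $q\ge1$

In this case,

$$
\log\Delta=L_Q+O(1),\qquad \log(q\Delta)=L_P+O(1),\qquad\log m=L_r+O(1).\tag{8}
$$

*Signals:* The transmitter sends $X_1=A-S$, where

$$
\begin{array}{llll}
\text{set-up slot:}& A=\rho\,(V+\Delta B-W+F/m),& X_2=\Delta K,& V\in[0:\Delta-1],\\[2pt]
\text{data slot:}& A=\rho\,(V-\Delta K-W+F/m),& X_2=\Delta\hat K,& V\in[0:q\Delta-1].
\end{array}
$$

The symbol $V$ is intended for the receiver. The symbols $B\in[0:q-1]$ and $F\in[0:m-1]$ are intended for the relay. In a set-up slot, the relay draws the jamming digit $K\in[0:q-1]$ uniformly and privately. In a data slot, $K\in[0:q-1]$ is a key digit chosen by the transmitter, and $\hat K\in[0:q-1]$ is the relay's estimate of it.

Whatever the values of these symbols, $|X_1|\le|\rho|(2q\Delta+|W|+1)+|S|$ and $|X_2|\le q\Delta$. Since $Q\le\Delta^2$ and $q\Delta\le\gamma\sqrt P$, both power constraints hold for small enough $\gamma$. In the analysis, the symbols $V$ are independent and uniform.

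*The link to the relay:* In every slot,

$$
\frac{mY_2}{\rho h_{sr}}\equiv F+\frac{mN_1}{\rho h_{sr}}\pmod m .
$$

This is a memoryless channel whose output locates $F$. In a set-up slot, we also have

$$
\frac{Y_2}{\rho h_{sr}\Delta}=B+\frac{V-W+F/m}{\Delta}+\frac{N_1}{\rho h_{sr}\Delta},
$$

which locates $B$. We treat $V$ and $W$ here as i.i.d. noise. Hence there is a nonnegative $c_0=O(1)$ such that the capacity to the relay is at least $\log m-c_0$ in a data slot, and at least $\log q+\log m-c_0$ in a set-up slot.

*Parameters:* Fix $U\in\mathcal U$ and define

$$
\alpha=I(U;S|T),\qquad g=I(U;T)-I(U;W)=I(U;S|W)-\alpha,
$$

$$
t=c_0+4+\max\Big\{0,\ \alpha-\log m,\ \tfrac12(\log q-\log m-g)\Big\}.\tag{9}
$$

By (8), it suffices to achieve the rate $\log(q\Delta)-t-O(1)$.

A *frame* consists of $b=\lceil\log q\rceil+1$ blocks of $n$ slots, where $n$ is a large multiple of the integer $k$ of Lemma 2. Each block has $n_1$ set-up slots and $n_2=n-n_1$ data slots.

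If $t\ge\log q$, take $n_1=n$ and $B=F=0$. No key is then needed, and the next three steps are skipped. Otherwise take $n_1=\lceil nt/\log q\rceil$. In both cases, $n_1\log q\le nt+o(n)$.

*Codebook generation:* Let $r=t+\log m-c_0-1$, so that $r\ge\alpha+3$. This rate is below the capacity per slot of a block of the link to the relay. Fix a code that carries $nr$ bits over one block with vanishing maximal error probability.

For each block, let $J$ consist of the $n/k$ copies of $E$ computed from that block's states, together with $\lfloor n(r-\alpha-2)\rfloor$ fresh uniform bits drawn by the transmitter. The *description* of $J$ consists of the fresh bits and a Slepian–Wolf index of $\lfloor n(\alpha+2)\rfloor$ bits for the copies of $E$. It has at most $nr$ bits. By Lemma 2 and (9),

$$
H(J|W^n)\ge n(g+r-3)-1\ge n(\log q-t)\ge n_2\log q .\tag{10}
$$

We turn $J$ into key digits by hashing, as in [23]. Let $\psi$ be a uniformly random map from the range of $J$ to $[0:q-1]^{n_2}$, and let $\pi(j|w)=\Pr\{J=j|W^n=w\}$. For fixed $j$ and $w$, the mean over $\psi$ of $\Pr\{\psi(J)=\psi(j)|W^n=w\}$ is at most $\pi(j|w)+q^{-n_2}$. Jensen's inequality gives

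$$
\mathbb E_\psi H(\psi(J)|W^n)\ge\mathbb E\min\{-\log\pi(J|W^n),\ n_2\log q\}-1 .
$$

The variable $-\log\pi(J|W^n)$ is a constant plus a sum of $n/k$ i.i.d. integrable terms, and its mean is bounded below in (10). By the law of large numbers in $L^1$, we can fix $\psi$ with

$$
H(\psi(J)|W^n)\ge n_2\log q-o(n).\tag{11}
$$

*Encoding:* Let $J_j$ be the variable $J$ of block $j$. The key digits are zero in block $1$ and are $\psi(J_j)$ in block $j\ge2$. In block $j<b$, the symbols $B$ and $F$ carry the description of $J_{j+1}$. In block $b$, they are zero.

*Decoding at the relay:* At the end of block $j<b$, the relay decodes the description. It then recovers $J_{j+1}$ using its observations $T$ of block $j+1$, and applies $\psi$ to obtain the digits $\hat K$.

*Analysis of the error probability:* The description sent in block $j$ is independent of that block's $V$, $S$ and $N_1$, so the channel code applies. By Lemma 2, the Slepian–Wolf rate is sufficient. Thus $\hat K=K$ in all data slots of the frame, with probability tending to one as $n\to\infty$. By Fano's inequality, the vector of differences $\hat K-K$ has entropy $o(n)$.

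Let $\mathbf V,\mathbf Y,\mathbf Z$ denote the symbols and outputs of a frame. Let $\mathbf Y^\circ,\mathbf Z^\circ$ be the outputs obtained by replacing $\hat K$ with $K$. Given the differences, each actual output and its ideal version determine each other. Therefore

$$
I(\mathbf V;\mathbf Y)-I(\mathbf V;\mathbf Z)\ge I(\mathbf V;\mathbf Y^\circ)-I(\mathbf V;\mathbf Z^\circ)-o(n).\tag{12}
$$

Put $\xi=F/m+S-W+N_2/h_{rd}$. Then $Y^\circ/h_{rd}$ equals $V+\xi$ in a data slot and $V+\Delta(B+K)+\xi$ in a set-up slot. In both cases $Y^\circ$ locates $V$, after reduction modulo $\Delta$ in the second. Hence

$$
I(\mathbf V;\mathbf Y^\circ)\ge b\big[n\log(q\Delta)-n_1\log q-O(n)\big].\tag{13}
$$

*Analysis of the information leakage rate:* In every slot, $Z^\circ$ is the sum of a function of $(V,B,F)$ and

$$
\Xi=\lambda\Delta K+\kappa W+h_{re}(S-W)+N_3,
$$

where $\lambda=h_{re}$ in a set-up slot and $\lambda=\kappa$ in a data slot.

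Let $\Xi_j$ be the vector of these variables in block $j$. It is independent of the triple formed by $\mathbf V$, the description sent in block $j$, and the outputs $Z^\circ$ of all later blocks. Apply the chain rule from the last block to the first, and condition the term of block $j$ also on the description sent in that block. This gives

$$
h(\mathbf Z^\circ|\mathbf V)\ge\sum_{j=1}^b h(\Xi_j).
$$

Since $\mathbb EW^2\le2\Delta^2$, the variable $\Xi/(\lambda\Delta)$ locates $K$. Given $K$, the variable $(\Xi-\lambda\Delta K)/\kappa$ locates $W$. Write $K^n,W^n$ for the digits of block $j$. The noise $N_3$ makes $h(\Xi_j|K^n,W^n)$ nonnegative, so

$$
h(\Xi_j)\ge I(K^n,W^n;\Xi_j)\ge H(K^n,W^n)-O(n).
$$

For $j\ge2$, (3), (8) and (11) give

$$
H(K^n,W^n)\ge nH(W)+n_1\log q+n_2\log q-o(n)\ge n\log(q\Delta)-O(n).
$$

For $j=1$, the bound is smaller by at most $n\log q\le bn$. On the other hand, $\mathbb E(Z^\circ)^2=(q\Delta)^2O(1)$ in every slot, so $h(\mathbf Z^\circ)\le b[n\log(q\Delta)+O(n)]$. Consequently,

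$$
I(\mathbf V;\mathbf Z^\circ)\le b\cdot O(n).\tag{14}
$$

Successive frames use independent states, noises and local randomness. They therefore form a memoryless wiretap channel from $\mathbf V$ to $(\mathbf Y,\mathbf Z)$, and the power constraints hold for every input. By (12)–(14), wiretap coding across frames achieves $\log(q\Delta)-t-O(1)$ bits per slot, as required.

### Case 2: $q=0$

We show that $C_s\ge L_P-O(1)$, which suffices because $\underline R\le L_P$. Let $a=\lfloor\gamma\sqrt P\rfloor$. If $a=0$, then $L_P=O(1)$ and there is nothing to prove. Otherwise $\log a=L_P+O(1)$, and $a\le\Delta-1$ gives $a^2\le1+Q$.

The relay is silent. The transmitter uses modulo precoding [24]:

$$
X_1=\big(V-(1+\rho)S\big)\bmod a,
$$

with $V$ uniform on $[0:a-1]$. Write $X_1=V-(1+\rho)S+a\ell$, where $\ell$ is an integer. Then

$$
Y=h_{sd}(V+a\ell)+N_2,\qquad Z=h_{se}(V+a\ell)+\kappa S+N_3 .
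$$

Thus $Y$ locates $V$, and $I(V;Y)\ge\log a-O(1)$.

Let $\Lambda=\lfloor S/a\rfloor$. Both $X_1$ and $S-a\Lambda$ lie in $[0,a)$, so $h(Z|\Lambda)\le\log a+O(1)$. Moreover, $\Lambda$ locates $\ell$, and $(Z,V,\ell)$ locates $W$. Hence

$$
h(Z|V,\Lambda)\ge H(W|\Lambda)-O(1)\ge L_Q-C_1(Q/a^2)-O(1)\ge\log a-O(1),
$$

where the last step uses $a^2\le1+Q$. So $I(V;Z)\le I(V;Z|\Lambda)=O(1)$, and wiretap coding completes the proof. ∎

## Appendix B: Proof of Theorem 2

Let $R$ be achievable. Take a code for which $H(M|Y^n)\le n$ and $I(M;Z^n)\le n$. In Steps 1–4, all signals are vectors of length $n$, and we drop the superscript.

All differential entropies below are finite, because the signals have finite power and contain Gaussian noise. We repeatedly use the following fact: a differential entropy is nonnegative if its argument contains additive standard Gaussian noise that is independent of the other summands and of the conditioning.

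Revealing the state to the receiver gives $R\le L_P+O(1)$. If $Q>P$, a constant $U$ shows that $\overline R=L_P$, and we are done. Assume $Q\le P$. Then $h(Y)\le nL_P+O(n)$, so

$$
nR\le nL_P-h(Y|M)+O(n).\tag{15}
$$

Let $G=(T,W,\omega)$, so that $X_2(i)$ is a function of $(Y_2^{i-1},G)$. By (1), $Y_2$ does not depend on the relay's actions. Hence $\omega$ is independent of $(M,S,T,Y_2)$, and $U_0\triangleq(M,Y_2)$ satisfies the Markov chain $U_0-S-T$.

*Step 1: The relay cannot cancel what it cannot predict.* We claim that, for $\Gamma=G$ and for $\Gamma=(G,M)$,

$$
h(Y_2|\Gamma)\le\min\{h(Y|\Gamma),\,h(Z|\Gamma)\}+nL_r+O(n).\tag{16}
$$

Since $h(Y|Y_2,\Gamma)\ge0$, the chain rule gives

$$
h(Y_2|\Gamma)\le h(Y,Y_2|\Gamma)\le h(Y|\Gamma)+\sum_{i=1}^n h\big(Y_2(i)\,\big|\,Y(i),Y_2^{i-1},\Gamma\big).
$$

The conditioning in the $i$th term determines $X_2(i)$ and $W(i)$. Furthermore,

$$
Y_2(i)-\frac{h_{sr}}{h_{sd}}\Big[Y(i)-h_{rd}\big(X_2(i)+W(i)\big)\Big]
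=N_1(i)-\frac{h_{sr}}{h_{sd}}\Big[N_2(i)+h_{rd}\big(S(i)-W(i)\big)\Big].
$$

The right side has second moment $(1+h_{sr}^2)O(1)$, so each term is at most $L_r+O(1)$. The same argument applies to $Z$, with $h_{se},h_{re},N_3$ in place of $h_{sd},h_{rd},N_2$. This proves (16).

*Step 2: The price of the relay's errors.* By (16),

$$
h(Y|M)\ge h(Y|M,G)\ge h(Y_2|M,T,W)-nL_r-O(n).
$$

Since $h(Y_2|M,T,S)\ge0$ and $M$ is independent of $(S,T)$,

$$
h(Y_2|M,T,W)\ge I(Y_2;S|M,T,W)=I(U_0;S|T,W).
$$

Together with (15), this gives

$$
nR\le n(L_P+L_r)-I(U_0;S|T,W)+O(n).\tag{17}
$$

*Step 3: A lower bound on $h(Z|M)$.* The pair $(Y_2,G)$ determines $X_2$, and every entry of

$$
Y-\frac{h_{sd}}{h_{sr}}Y_2-h_{rd}(X_2+W)
$$

has second moment $O(1)$. Hence $I(M;Y|Y_2,G)\le h(Y|Y_2,G)\le O(n)$. As $M$ is independent of $G$, it follows that

$$
I(M;Y_2|G)\ge I(M;Y)-O(n)\ge nR-O(n).
$$

Using secrecy, then (16), and then this inequality, we obtain

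$$
\begin{aligned}
h(Z|M)&\ge h(Z)-n\ \ge\ h(Z|G)-n\\
&\ge h(Y_2|G)-nL_r-O(n)\\
&\ge nR+h(Y_2|M,T,W)-nL_r-O(n).
\end{aligned}\tag{18}
$$

*Step 4: An upper bound on $h(Z|M)$.* The relay may forward its own noise $N_1$, so we introduce a fresh copy of its output. Let $\tilde Y_2=h_{sr}(X_1+S)+\tilde N$, where $\tilde N$ is standard Gaussian and independent of everything else. Then

$$
h(\tilde Y_2|M,W)=h(Y_2|M,W),\qquad h(Y,\tilde Y_2|Z,M,W)\ge0 .
$$

The vector

$$
Z-\frac{h_{re}}{h_{rd}}\,Y-\frac{h_{se}-h_{re}/\rho}{h_{sr}}\,\tilde Y_2
$$

is a combination of noises with coefficients $O(1)$, so $h(Z|Y,\tilde Y_2)\le O(n)$. Using (3), we get

$$
\begin{aligned}
h(Z|M)&\le H(W)+h(Z|M,W)\\
&\le H(W)+h(\tilde Y_2,Y,Z|M,W)\\
&\le nL_Q+h(Y_2|M,W)+h(Y|M)+O(n).
\end{aligned}\tag{19}
$$

Now $h(Y_2|M,W)-h(Y_2|M,T,W)=I(U_0;T|W)$. Combining (18) with (19) and adding (15) gives

$$
2nR\le n(L_P+L_Q+L_r)+I(U_0;T|W)+O(n).\tag{20}
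$$

*Step 5: Reduction to a single letter.* Let $U_i$ consist of $U_0$ and all pairs $(T(j),W(j))$ with $j\ne i$. Then $U_i-S(i)-T(i)$ is a Markov chain. Since the pairs $(S(i),T(i))$ are independent,

$$
I(U_0;S^n|T^n,W^n)=\sum_iI\big(U_i,S^{i-1};S(i)\,\big|\,T(i),W(i)\big)\ge\sum_iI\big(U_i;S(i)\,\big|\,T(i),W(i)\big).
$$

Also,

$$
I(U_0;T^n|W^n)=\sum_iI\big(U_0;T(i)\,\big|\,T^{i-1},W^n\big)\le\sum_iI\big(U_i;T(i)\,\big|\,W(i)\big).
$$

Let $\tau$ be an independent uniform time index. Put $U'=(\tau,U_\tau)$ and $(S,T)=(S(\tau),T(\tau))$. By (17) and (20), $R-O(1)$ is at most the minimum in (5) evaluated at $U'$.

Finally, replace $U'$ by a finite quantization $U$. This preserves the Markov chain and does not increase $I(U;S|T,W)$. Along a generating sequence of finer quantizations, $I(U;T|W)$ increases to $I(U';T|W)$. Hence $R\le\overline R+O(1)$. ∎

## Appendix C: Proof of Theorem 3

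The quantities $L_Q$ and $L_r$ are fixed. By Corollary 1, it suffices to find the limit of $R^*/L_P$. For $U\in\mathcal U$, write $x=I(U;S)$ and $y=I(U;T)$, so that $I(U;S|T)=x-y$.

For the lower bound, let $r=L_P/(2-\eta)$. Since $\Phi(r)\ge\eta r$, some $U$ has $x\le r$ and $y\ge\eta r-1$. Each term of (6) is then at least $r-1$.

For the upper bound, the case $\eta=1$ follows from $R^*\le L_P$. Otherwise fix $\sigma\in(\eta,1)$. There is a finite $c_\sigma$ such that $y\le\sigma x+c_\sigma$ for all $U\in\mathcal U$. If $R$ is the minimum in (6) for a given $U$, then

$$
R\le L_P+L_r-x+y,\qquad 2R\le L_P+L_r+y .
$$

Adding these with weights $\sigma$ and $1-\sigma$ gives

$$
(2-\sigma)R\le L_P+L_r+y-\sigma x\le L_P+L_r+c_\sigma .
$$

Take the supremum over $U$, let $P\to\infty$, and then let $\sigma\downarrow\eta$. ∎

## Appendix D: Proof of Theorem 4

Put $L=L_P-L_Q$. For finite $x\in[0,L_D]$, define

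$$
\varphi(x)=\max\Big\{0,\ (1-p)x-L_r,\ \tfrac12(L-L_r-px)\Big\}.
$$

We show that $C_s=L_P-\min_x\varphi(x)+O(1)$, and then evaluate the minimum.

*Upper bound:* Given $U\in\mathcal U$, we may take $(U,S)$ independent of $N_0$ and of the erasure. Let $x=I(U;T_0|W)$. Since $\mathbb E\operatorname{Var}(S|W)\le\min\{Q,1\}$, we have $x\le I(S;T_0|W)\le L_D$. Moreover,

$$
I(U;T|W)=px,\qquad I(U;S|T,W)\ge(1-p)I(U;S|W)\ge(1-p)x .
$$

So the minimum in (5) is at most $L_P-\varphi(x)$, and Theorem 2 applies.

*Lower bound:* Given $x$, let $k=\lfloor2^x\rfloor$ and $\sigma=\min\{\sqrt Q,1\}$, and choose

$$
U=\lfloor kS/\sigma\rfloor\bmod k .
$$

If $k\ge2$, then $x\le L_D$ gives $k^2D/\sigma^2\le k^2/(k^2-1)\le4/3$, so $kT_0/\sigma$ locates $U$. If $k=1$, then $U$ is constant. In both cases,

$$
I(U;S|T)=H(U|T)\le(1-p)x+O(1).
$$

Since $\lfloor kS/\sigma\rfloor=k\lfloor S/\sigma\rfloor+U$, we also have

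$$
H(U|W)\ge H(\lfloor kS/\sigma\rfloor)-H(W)-H\big(\lfloor S/\sigma\rfloor\,\big|\,W\big).
$$

By Lemma 1(a), the first term is at least $\log(k\sqrt Q/\sigma)\ge\log k+L_Q-\frac12$. The last term is zero if $Q\ge1$. Otherwise it is $O(1)$, because $S/\sigma$ is standard Gaussian. With (3), this gives $H(U|W)\ge x-O(1)$. Therefore

$$
I(U;T)-I(U;W)=H(U|W)-H(U|T)\ge px-O(1),
$$

and Theorem 1 yields $C_s\ge L_P-\varphi(x)-O(1)$.

*The minimum:* Average the last two terms of $\varphi$ with weights $p/(2-p)$ and $2(1-p)/(2-p)$. This gives

$$
\varphi(x)\ge\mu\triangleq\frac{(1-p)L-L_r}{2-p}.
$$

Also $\varphi(x)\ge0$ and $\varphi(x)\ge\frac12(L-L_r-pL_D)$. Thus $\varphi(x)$ is at least the maximum in (7).

If $L+L_r<0$, then $\varphi(0)=0$, so equality holds at $x=0$. Otherwise, the last two terms of $\varphi$ both equal $\mu$ at $x_0=(L+L_r)/(2-p)$. The first of them is nondecreasing in $x$ and the second is nonincreasing, so equality holds at $x=\min\{x_0,L_D\}$. ∎
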